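# Cluster Interference and the Scaling Laws of Percolation Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Percolation has been proposed as an origin of neural scaling laws, with critical clusters playing the role of power-law-distributed subtasks. The predicted exponents assume that a learner can tell, at no cost, which cluster an input belongs to. We remove this assumption and determine the optimal scaling laws on the lattice itself. They are governed by an additional mechanism, interference between nearby clusters. In dimension $d\ge11$ we obtain matching bounds at and below the percolation threshold. The predicted laws hold for dilute data and fail at criticality. There, the loss stays at chance level over a polynomially long range of dataset sizes and then falls with exponent $(d-4)/4$. In model size there is no power law: the loss drops from near chance to zero within a constant factor. In the plane, power laws survive, with data exponent $55/91$ and model exponent $55/36$ in place of the predicted $86/91$ and $86/5$.

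## 1. Introduction

The test loss of a neural network often follows a power law in model and dataset size (Kaplan et al., 2020; Hoffmann et al., 2022). Two explanations locate the cause in the data. One derives the exponent from the intrinsic dimension of the inputs (Sharma & Kaplan, 2022). The other derives it from a Zipf distribution of discrete subtasks, or quanta (Hutter, 2021; Michaud et al., 2023).

Brill (2024) obtained both mechanisms from one model. Inputs are lattice sites, subtasks are percolation clusters, and each cluster carries its own target function. In high dimension, the clusters have fractal dimension 4 and Zipf parameter $\alpha=1$. When the cluster functions are easy to fit, the predicted loss is $N^{-1}$ in model size $N$ and $\mathcal D^{-1/2}$ in dataset size $\mathcal D$.

That derivation neglects the cost of identifying an input's cluster, and the accompanying experiments supply cluster identities to the learner. A network sees only coordinates and labels. Brill (2025) proposed that it must learn "context features" to identify clusters. Brill & Ingebretsen Carlson (2026) trained networks on embedded clusters and found performance close to nearest-neighbor regression. Neither work determines what identification costs.

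The cost could be large, because above six dimensions many large clusters pass through the same region (Aizenman, 1997). The geometry of a single cluster is now well understood (Asselah et al., 2025; Blanc-Renaudie & Hutchcroft, 2026; Cabezas et al., 2026). Inference from partly observed site or bond states has also been studied (Galicza & Pete, 2020; Nahum & Jacobsen, 2025). Our question concerns the posterior over many competing clusters given labeled examples, and we know of no earlier learning curve for it.

In this work, we prove that identification is the dominant cost at criticality, and we compute it. The lower bounds hold for every learner. The proofs use no Bethe-lattice approximation or scaling hypothesis.

Sec. 2 defines the learning problem and Sec. 3 lists the percolation results we use. Sec. 4 states the scaling laws and Sec. 5 discusses them. The proofs are in the appendices.

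## 2. Definitions and Assumptions

### 2.1 Data Distribution

We consider two settings:

- **High dimension:** nearest-neighbor bond percolation on $\mathbb Z^d$, with $d\ge11$ and $0<p\le p_c$.
- **The plane:** site percolation on the triangular lattice at $p_c=1/2$.

All clusters are almost surely finite in both. Let $\mathcal C$ be the cluster of the origin and $\chi=\mathbb E|\mathcal C|$.

The Zipf law of Brill (2024) describes clusters selected with probability proportional to their size, as happens when they are grown from root sites. If every cluster were kept, a typical input would lie in a cluster of bounded size. We implement the selection on the lattice as follows.

Each site independently receives a Poisson number of *seeds* with mean $g\in(0,1]$. A cluster containing a seed is a *data cluster*. The union $\mathcal I$ of the data clusters is the set of in-distribution inputs. Put

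$$\theta=\mathbb P(0\in\mathcal I),\qquad S=\min\{1/g,\ \chi^2\}.$$

Thus $\theta$ is the density of the data and $S$ is the cutoff cluster size. At $p_c$, $S=1/g$.

Each seed carries an independent fair sign and a uniform random priority. A data cluster $A$ takes the sign $\xi_A$ of its highest-priority seed, and the target is $f=\xi_A$ on $A$. The labels are therefore independent fair signs, as in the divide-and-color model (Häggström, 2001). Constant cluster functions isolate the cost of identification. Sec. 4.3 also treats nonconstant ones.

The lattice is infinite, so we count examples and bits per *unit*, meaning per $S$ in-distribution sites.

### 2.2 Dataset Size

Each site independently receives a Poisson number of *probes* with mean $h$. Every probe at a site $x\in\mathcal I$ gives a training example $(x,f(x))$. There are $\mathcal D=hS$ examples per unit. The optimal loss is

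$$\mathcal L_{\rm data}(\mathcal D)=\inf_{\hat f}\ \mathbb E\big[(\hat f-f(0))^2\mid 0\in\mathcal I\big],$$

where $\hat f$ is any function of the training set $\mathcal T$. The learner knows $p,g,h$ but sees no bonds or seeds. Predicting zero gives the chance-level loss 1. Since examples can be discarded, $\mathcal L_{\rm data}$ is nonincreasing. We call seeds and probes *marks*.

### 2.3 Model Size

We measure capacity in bits. A *model family* on a finite cube $\Lambda$ is a countable set of functions $F:\Lambda\to\mathbb R$ with a prefix-free binary code. Write $|F|$ for the code length. A member is chosen with full knowledge of the clusters and labels. Its size and loss are

$$\frac{S\,\mathbb E|F|}{\theta|\Lambda|}\qquad\text{and}\qquad \frac1{\theta|\Lambda|}\,\mathbb E\sum_{x\in\Lambda\cap\mathcal I}(F(x)-f(x))^2 .$$

Let $\mathcal L_{\rm model}(N)$ be the infimum of the loss over all cubes, families and choice rules of size at most $N$.

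## 3. Percolation Theory

Positive constants $c,C$ depend only on $d$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. Distances are in the sup norm, and $\langle x\rangle=\max\{|x|,1\}$.

We use the Harris and BK inequalities, and their extension by Reimer (2000). We also use the fact that, after some clusters have been explored, the unexamined variables keep their product law.

### 3.1 High Dimension

The following hold for $d\ge11$ and $p\le p_c$. They rest on the work of Hara (2008) and Fitzner & van der Hofstad (2017).

**(H1)** $G(x):=\mathbb P(0\leftrightarrow x)\le C\langle x\rangle^{2-d}e^{-c\sqrt{p_c-p}\,|x|}$ (Hutchcroft et al., 2023, Theorem 1.1).

**(H2)** $\mathbb P(|\mathcal C|\ge n)\le Cn^{-1/2}$ (Barsky & Aizenman, 1991). Also $\mathbb E|\mathcal C|^2\le\chi^3$, and $\chi$ increases continuously from 1 to $\infty$ on $[0,p_c)$ (Aizenman & Newman, 1984).

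**(H3)** In every subgraph of $\mathbb Z^d$, the cluster of a given site reaches intrinsic distance $m$ from it with probability at most $C/m$ (Kozma & Nachmias, 2009). The case $p<p_c$ follows by applying the critical case to a random subgraph.

The twofold and threefold convolutions of $\langle x\rangle^{2-d}$ are at most $C\langle x\rangle^{4-d}$ and $C\langle x\rangle^{6-d}$.

### 3.2 The Plane

Identify the sites with $\mathbb Z^2$ and let $B_n=[-n,n]^2$. Let $\pi_1(m,n)$ and $\pi_4(m,n)$ be the probabilities that $B_n\setminus B_m$ is crossed by an open arm, or by four arms of alternating colors. Both equal 1 if $m\ge n$. Let $\pi_1(n)\asymp\pi_1(1,n)$ be the probability of an open arm from 0 to distance $n$.

**(T1)** $\pi_j(l,m)\pi_j(m,n)\asymp\pi_j(l,n)$ for $1\le l\le m\le n$. Doubling a radius changes $\pi_j$ by a bounded factor (Kesten, 1987; Nolin, 2008).

**(T2)** As $n/m\to\infty$, $\pi_1(m,n)=(m/n)^{5/48+o(1)}$ and $\pi_4(m,n)=(m/n)^{5/4+o(1)}$ (Lawler et al., 2002; Smirnov & Werner, 2001).

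**(T3)** Crossings and circuits of fixed shape have probability bounded below (RSW). For large $m$ and $n\ge2m$, four arms can be required, at a constant cost in probability, to be well separated and to land in prescribed arcs at both ends. Crossings of corridors leaving those arcs then prolong the arms. Given such arms, an increasing event and a decreasing event that depend on disjoint sets of variables occur together with at least the product of their probabilities (Kesten, 1987; Nolin, 2008, Theorem 11 and Lemma 13).

## 4. Neural Scaling Laws

Secs. 4.1–4.4 concern high dimension. All constants are uniform in $p$ and $g$.

### 4.1 Emergent Quanta and the Interference Scale

Let $\mathcal L_{\rm oracle}(\mathcal D)$ be the optimal loss when all clusters are revealed. It equals the probability that $\mathcal C$ has no probe, given $0\in\mathcal I$.

**Proposition 1.** *We have $\theta\asymp g\sqrt S$. For $1\le s\le cS$, the expected number of data clusters per unit with at least $s$ sites is $\asymp\sqrt{S/s}$. For $1\le\mathcal D\le S$, $\mathcal L_{\rm oracle}(\mathcal D)\asymp\mathcal D^{-1/2}$.*

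So rank $k$ corresponds to size $S/k^2$. Our setting reproduces both the Zipf law of Brill (2024) and, given cluster identities, the predicted data scaling.

Without identities, a second scale matters. Within distance $r$ of a typical input, its own cluster has about $r^4$ sites and the other data clusters have about $\theta r^d$. These balance at $r_*$, and resolving that length takes $\mathcal D_*$ examples per unit, where

$$r_*=\theta^{-1/(d-4)},\qquad \mathcal D_*=S/r_*^4 .$$

At $p_c$, Proposition 1 gives $\mathcal D_*\asymp S^{(d-6)/(d-4)}$.

### 4.2 Model Scaling

**Theorem 2.** *For $N\ge1$:*

1. *$\mathcal L_{\rm model}(N)\ge1-C(N/\mathcal D_*)^{1/10}$.*
2. *$\mathcal L_{\rm model}(N)\asymp1/N$ if $C\mathcal D_*\le N\le c\sqrt S$.*
3. *$\mathcal L_{\rm model}(N)=0$ if $N\ge C\max\{\mathcal D_*,\sqrt S\}$.*

At $p_c$ we have $\mathcal D_*\gg\sqrt S$ as $S\to\infty$, so the power-law range is empty. The loss falls from $0.99$ to zero while $N$ grows by a factor independent of $S$. The labels account for only about $\sqrt S$ bits per unit, so almost all of the capacity is spent on identification.

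The lower bounds apply to networks, since $P$ nonzero $b$-bit weights can be coded in $O(P(b+\log P))$ bits. The upper bounds use dyadic decision trees (cf. Scott & Nowak, 2006). A tree with $k$ leaves is computed exactly by a ReLU network with two hidden layers and $O(dk)$ nonzero weights. Indeed, on lattice points the indicator of $\prod_i[a_i,b_i]$ is

$$\Big(1-\sum_i\big[(a_i-x_i)_++(x_i-b_i)_+\big]\Big)_+ .$$

Theorem 2 is proved in Appendix D.

### 4.3 Data Scaling

**Theorem 3.** *For $1\le\mathcal D\le S$,*

$$\mathcal L_{\rm data}(\mathcal D)\asymp\min\Big\{1,\ \mathcal D^{-1/2}+(\mathcal D_*/\mathcal D)^{(d-4)/4}\Big\}.$$

*The one-nearest-neighbor rule attains this order. Moreover,*

$$\mathcal L_{\rm data}(\mathcal D)\ge1-C(\mathcal D/\mathcal D_*)^{1/8}.$$

At $p_c$, the term $\mathcal D^{-1/2}$ can be dropped throughout this range. For $d=100$, the value emulated by Brill (2024), the plateau lasts until $\mathcal D\asymp S^{47/48}$ and the exponent afterward is 24.

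The main difficulty is the lower bound. A typical test input lies on an unmarked branch of its cluster. We cut this branch off, which leaves the training set unchanged, and estimate the chance that the input reattaches to each nearby cluster. No cluster gets much weight, and two distinct clusters get comparable weight often enough to force the stated loss. Theorem 3 is proved in Appendices B and C.

The theorem extends to nonconstant cluster functions. Let each seed carry, in place of a sign, an independent copy of a random function $\phi$ with $|\phi|\le K$. Assume that $\phi(x)$ has mean 0 and variance 1, and that $\mathbb E(\phi(x)-\phi(y))^2\le K|x-y|^2/\sqrt S$. Appendix C applies with $\xi_A=\phi_A(0)$. By Lemma 5, the nearest-neighbor loss gains only $O(\mathcal D^{-1/2})$. The constants then depend on $K$.

### 4.4 Scaling Regimes

For $p<p_c$ and $g\le\chi^{-2}$, the parameter $p$ sets the cluster sizes and $g$ sets the density. All of the following regimes therefore occur.

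| Regime | Model scaling | Data scaling |
|---|---|---|
| $\mathcal D_*\lesssim1$ | $N^{-1}$ | $\mathcal D^{-1/2}$ |
| $1\ll\mathcal D_*\ll\sqrt S$ | plateau, abrupt drop, then $N^{-1}$ | plateau, $\mathcal D^{-(d-4)/4}$, then $\mathcal D^{-1/2}$ |
| $p=p_c$ | plateau, then zero | plateau, then $\mathcal D^{-(d-4)/4}$ |

The original predictions hold from the start exactly in the first regime. There, a cube of side $S^{1/4}$ contains a bounded number of units.

### 4.5 Planar Scaling

The formulas of Brill (2024) give a model exponent $\alpha=(3-\tau)/(\tau-2)$ and a data exponent $\alpha/(1+\alpha)$, where $\tau$ is the cluster-size exponent. In the plane $\tau=187/91$, so these are $86/5$ and $86/91$.

**Theorem 4.** *On the triangular lattice at $p_c$, for $1\le N\le cS^{1/3}$ and $1\le\mathcal D\le cS$,*

$$\mathcal L_{\rm model}(N)=N^{-55/36+o(1)},\qquad \mathcal L_{\rm data}(\mathcal D)=\mathcal D^{-55/91+o(1)} .$$

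*The $o(1)$ terms tend to zero as $N$ or $\mathcal D$ tends to infinity, uniformly in $S$.*

The errors occur where two large clusters nearly touch. These contacts have dimension $3/4$, while clusters have dimension $91/48$. The data exponent is $1-(3/4)/(91/48)$. Appendix E gives the proof.

## 5. Discussion

### 5.1 What Sets the Exponent

Intrinsic dimension and subtask frequencies do not determine a scaling law. Every high-dimensional distribution above has the same two exponents, 4 and $\alpha=1$. Yet the learning curves range from pure power laws to abrupt transitions, and the ambient dimension returns in the exponent $(d-4)/4$. The abrupt drop occurs for an optimal learner under a continuous loss, so it is a property of the data.

In the plane, the relation between the exponents $\alpha$ and $\alpha/(1+\alpha)$ survives, with $\alpha=55/36$. The objects being learned are contacts between clusters.

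### 5.2 Future Directions

We have not treated $3\le d\le10$, supercritical data, or training by gradient descent. Theorem 2 is limited to constant cluster functions.

For $d<6$, contacts should have dimension $1/\nu$, where $\nu$ is the correlation-length exponent (Coniglio, 1982). We therefore conjecture a data exponent $1-\sigma$ and a model exponent $1/\sigma-1$, where $\sigma$ is the standard cutoff exponent for cluster sizes. Theorem 4 is the case $\sigma=36/91$. At $d=6$, both $1-\sigma$ and $(d-4)/4$ equal the originally predicted $1/2$.

## Appendix A. Cluster Sizes

In Appendices A–C we assume $d\ge11$ and $1\le\mathcal D\le S$, so that $g\le1/S\le h\le1$. Put $r=h^{-1/4}$. Then

$$\mathcal D/\mathcal D_*=(r_*/r)^4,\qquad (\mathcal D_*/\mathcal D)^{(d-4)/4}=\theta r^{d-4}.$$

Integrating (H2) gives, for $u,n>0$ and $k=1,2$,

$$\mathbb E[1-e^{-u|\mathcal C|}]\le C\sqrt u,\qquad \mathbb E[|\mathcal C|^ke^{-u|\mathcal C|}]\le Cu^{1/2-k},\qquad \mathbb E[|\mathcal C|;|\mathcal C|<n]\le C\sqrt n. \tag{1}$$

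We claim that for some constant $b>0$,

$$\mathbb P(bn\le|\mathcal C|\le n)\ge cn^{-1/2}\qquad(1\le n\le S). \tag{2}$$

By (1), there is $a\in(0,1]$ such that $\mathbb E[|\mathcal C|;|\mathcal C|\ge a\chi^2]\ge\chi/2$ for every $p<p_c$. Cauchy–Schwarz and (H2) give $\mathbb P(|\mathcal C|\ge a\chi^2)\ge1/(4\chi)$. Applying this at smaller $p$ and using monotonicity,

$$\mathbb P(|\mathcal C|\ge m)\ge\tfrac14\sqrt{a/m}\qquad(a\le m\le aS).$$

Take $m=bn$ with $b\le a$ small, and subtract the bound (H2) at $n$. This proves (2) when $bn\ge a$. Otherwise $n$ is bounded, and the event $|\mathcal C|=1$ suffices.

**Proof of Proposition 1.** First, $\theta=\mathbb E[1-e^{-g|\mathcal C|}]\le\min\{g\chi,C\sqrt g\}\le Cg\sqrt S$. Conversely, (2) with $n=S$ gives

$$\theta\ge\mathbb P(0\in\mathcal I,\ \mathcal C\text{ has a probe})\ge cS^{-1/2}\cdot gS\ge c\theta. \tag{3}$$

The density of data clusters with at least $s$ sites is

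$$\mathbb E\big[|\mathcal C|^{-1}(1-e^{-g|\mathcal C|});\,|\mathcal C|\ge s\big]\asymp gs^{-1/2},$$

by (H2) and by (2) with $n=s/b$. Multiply by $S/\theta$ to get the number per unit. Finally,

$$\theta\mathcal L_{\rm oracle}=\mathbb E[(1-e^{-g|\mathcal C|})e^{-h|\mathcal C|}]\asymp gh^{-1/2},$$

by (1) and by (2) with $n=1/h$. ∎

## Appendix B. Nearest-Neighbor Upper Bound

Let $\rho$ be the distance from 0 to the nearest probe in $\mathcal C$, with $\rho=\infty$ if there is none.

**Lemma 5.** *For $\lambda\ge1$, $\ \mathbb P(0\in\mathcal I,\ \lambda r<\rho<\infty)\le C\theta e^{-c\sqrt\lambda}$.*

**Proof.** *Step 1: long stretches without probes.* We adapt the thin-cluster argument of Nachmias & Peres (2008). Let $Z_j$ count the sites at intrinsic distance $j$ from a root, and let $V_j=Z_1+\dots+Z_j$. Define

$$\gamma_h(m)=\sup\mathbb E[e^{-hV_m};Z_m>0],$$

with the supremum over all subgraphs and roots. The expectation is the probability of reaching level $m$ with no probe in levels $1,\dots,m$. Since $hZ_je^{-hV_j}\le e^{-hV_{j-1}}-e^{-hV_j}$,

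$$\frac1k\sum_{j=k+1}^{2k}\mathbb E[Z_je^{-hV_j}]\le\frac{\gamma_h(k)}{hk}. \tag{4}$$

Suppose level $m+2k$ is reached without a probe, and let $k<j\le2k$. Then some site of level $j$ reaches $m$ further levels without a probe, in the graph with all other sites of levels $0,\dots,j$ deleted. A union bound, (4) and (H3) give

$$\gamma_h(m+2k)\le C(hk^2)^{-1}\gamma_h(m).$$

Choose $k\asymp h^{-1/2}$ so that the factor is at most $1/2$. Iterating down to level about $m/2$ and applying (H3) yields

$$\gamma_h(m)\le Cm^{-1}e^{-cm\sqrt h}. \tag{5}$$

*Step 2: intrinsic distance.* Let $m=\lceil\lambda r^2\rceil$. Consider the event that $0\in\mathcal I$ and $\mathcal C$ has a probe, but none within intrinsic distance $2m$. Exploring to any level $j\in(m,2m]$ bounds its probability by

$$\mathbb E\big[e^{-hV_j}\big(g(1+V_j)+\theta Z_j\big);\,Z_m>0\big].$$

Averaging over $j$ and using (4) gives at most $C(g/h)\gamma_{h/2}(m)+\theta\gamma_h(m)/(hm)$. Since $gh^{-1/2}\le g\sqrt S\le C\theta$, (5) bounds this by $C\theta e^{-c\lambda}$.

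*Step 3: lattice distance.* Let $G_n(x)$ be the probability of an open path from 0 to $x$ of length at most $n$, where $n\ge2$. Such a path survives with probability at least $1/4$ when each edge is deleted with probability $1/n$. So (H1) gives

$$\sum_{|x|\ge s}G_n(x)\le Cne^{-cs/\sqrt n}\qquad(s\ge0).$$

Suppose $0\in\mathcal I$ and some probe $x$ with $|x|>\lambda r$ lies within intrinsic distance $2m$. A path from a seed first meets a geodesic from 0 to $x$ at some site $y$. By BK, the probability is at most

$$h\theta\sum_{|x|>\lambda r}\sum_yG_{2m}(y)G_{2m}(x-y)\le Ch\theta m^2e^{-c\lambda r/\sqrt m}\le C\theta e^{-c\sqrt\lambda}.$$

Steps 2 and 3 cover the event in the lemma. ∎

**Upper bound in Theorem 3.** The nearest-neighbor rule errs only if $\rho=\infty$ or another data cluster has a probe within distance $\rho$. Given $\mathcal C$ and its marks, each site outside $\mathcal C$ is a training input with probability at most $\theta h$. By Lemma 5, the loss is at most

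$$4\mathcal L_{\rm oracle}+4\theta h\,\mathbb E\big[(2\rho+1)^d\mathbf 1_{\rho<\infty}\mid0\in\mathcal I\big]\le C\mathcal D^{-1/2}+C\theta r^{d-4}.$$

It is also at most 4. ∎

## Appendix C. Lower Bounds for Data Scaling

We may assume $|\hat f|\le1$.

### C.1 Stems

Suppose $0\in\mathcal I$. An edge $e$ of $\mathcal C$ is a *stem* if deleting it splits $\mathcal C$ into an unmarked part $T\ni0$ and a *far side* $A$.

The stems are the edges separating 0 from all marks, so they are linearly ordered outward from 0. Let $J$ be their number. The *index* of a stem in this order is one plus the number of edges of $T$ separating 0 from $e$ within $T$. In particular, it depends only on $(T,e)$.

Fix $\ell\ge1$ and an integer $t\ge1$. Call a set $A$ *faint* if

$$u(A):=\sum_{z\in A}\langle z\rangle^{2-d}\le\ell^{6-d}.$$

A stem is *good* if its index is at most $t$ and its far side is faint. Let $W\in[0,1]$ be the number of good stems divided by $t$, with $W=0$ if $0\notin\mathcal I$.

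**Lemma 6.** $\ \mathbb E[1-W;\ 0\in\mathcal I,\ \mathcal C\text{ has a probe}]\le C\theta\,(t/r^2+\ell^2/t)$.

**Proof.** *There are many stems.* This step adapts the pivotal-edge arguments of Menshikov (1986) and Aizenman & Barsky (1987). Join each site to a ghost vertex by a seed edge and a probe edge, each open when the site has that mark.

Suppose $\mathcal C$ has both kinds of mark and $J=k$. Let $e$ be the $k$th stem, $T$ its near side and $y$ its far endpoint. For $k=0$, take $T=\emptyset$ and $y=0$. No single edge separates $y$ from the ghost off $T$. By Menger's theorem, two edge-disjoint open paths join $y$ to the ghost off $T$. We can make one of them end in a seed edge: follow a path from a seed toward $y$ until it first meets either path, and reroute that path.

The event specifying $(T,e)$ is independent of the configuration off $T$. Given it, BK and (1) bound the probability of the two paths by

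$$C\sqrt{g+h}\ \mathbb P(y\leftrightarrow\text{a seed off }T).$$

Summing over all $(T,e)$ of index $k$,

$$\mathbb P(0\in\mathcal I,\ \mathcal C\text{ has a probe},\ J=k)\le C\sqrt h\ \mathbb P(0\in\mathcal I,\ J\ge k)\le C\theta/r^2 .$$

So the event $J<t$ contributes at most $C\theta t/r^2$.

*Most far sides are faint.* Each site $y$ is the far endpoint of at most one stem, and by BK this has probability at most $\theta G(y)$. The expected number of stems with $|y|\le\ell$ is therefore at most $C\theta\ell^2$.

If $z$ lies in the far side, then for some $v$ the connections $0\leftrightarrow y$, $y\leftrightarrow v$, $v\leftrightarrow z$ and $v\leftrightarrow$ seed occur disjointly. The expected sum of $u(A)$ over stems with $|y|>\ell$ is thus at most

$$\theta\sum_{|y|>\ell}\sum_{v,z}G(y)G(v-y)G(z-v)\langle z\rangle^{2-d}\le C\theta\sum_{|y|>\ell}|y|^{8-2d}\le C\theta\ell^{8-d}.$$

By Markov's inequality, the expected number of stems whose far side is not faint is at most $C\theta\ell^2$. When $J\ge t$, that number bounds $t(1-W)$. ∎

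### C.2 Cutting a Stem

Let $\mathcal G$ be the σ-field generated by the data clusters and their mark counts, without the labels. Given $\mathcal G$, the labels are independent fair signs. The edges not touching $\mathcal I$ and the probes outside $\mathcal I$ keep their original law.

A *graft* on $A$ is a pair $(T,e)$ of index at most $t$, where $T\ni0$ is a finite connected subgraph sharing no site with $A$, and $e$ joins $T$ to $A$. For a faint data cluster $A$, define

$$q_A=\frac{p}{(1-p)t}\sum_{\text{grafts }(T,e)\text{ on }A}\mathbb P(\mathcal C=T,\ T\text{ unmarked}\mid\mathcal G).$$

Set $q_A=0$ for the other data clusters, and let $Q=\sum_Aq_A$.

Fix an edge $e$. Closing it is a bijection from the configurations where $e$ is a good stem to those where $\mathcal C$ is unmarked and $(\mathcal C,e)$ is a graft on a faint data cluster. It multiplies probabilities by $(1-p)/p$. It changes neither the training set nor the label of the far side. Summing over $e$ gives, for every bounded $\Psi$,

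$$\mathbb E[W\,\Psi(\mathcal T,f(0))]=\mathbb E\sum_Aq_A\Psi(\mathcal T,\xi_A). \tag{6}$$

In particular, $\mathbb EQ=\mathbb EW\le\theta$. The same argument gives $\mathbb EQ\le\theta$ on every subgraph of $\mathbb Z^d$.

Given $\mathcal G$, the origin connects to $x$ outside $\mathcal I$ with probability at most $G(x)$. Summing over the edges leaving $A$ and using faintness,

$$q_A\le\kappa:=C\ell^{6-d}/t. \tag{7}$$

### C.3 The Plateau

By (6), (7) and the independence of the labels,

$$\mathbb E[W\hat ff(0)]\le\mathbb E\Big|\sum_Aq_A\xi_A\Big|\le\Big(\mathbb E\sum_Aq_A^2\Big)^{1/2}\le\sqrt{\kappa\theta}.$$

On the event that $\mathcal C$ is a data cluster without a probe, $f(0)$ is centered and independent of $(W,\hat f)$. Lemma 6 therefore gives

$$\mathbb E[\hat ff(0)\mid0\in\mathcal I]\le\sqrt{\kappa/\theta}+C(t/r^2+\ell^2/t).$$

For $r\ge r_*$, take $\ell=r_*$ and $t=\lceil rr_*\rceil$. The right side is then at most $C\sqrt{r_*/r}$. The loss is at least 1 minus twice the left side, so

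$$\mathcal L_{\rm data}(\mathcal D)\ge1-C(\mathcal D/\mathcal D_*)^{1/8}.$$

For $r<r_*$ this bound is trivial.

### C.4 The Power-Law Tail

First assume $r_0\le r\le r_*$, where $r_0$ is a large constant. Take $\ell=\epsilon r$ and $t=\lceil\epsilon r^2\rceil$, where $\epsilon$ is a small constant and $r_0\ge1/\epsilon$. By (3) and Lemma 6,

$$\mathbb EW\ge c_1\theta,\qquad\kappa\le Cr^{4-d},\qquad\theta\le r^{4-d}.$$

Apply (6) to the squared error. Minimizing over the predicted value and then averaging over the labels gives

$$\theta\mathcal L_{\rm data}\ge\mathbb E\Big[Q-\frac{(\sum_Aq_A\xi_A)^2}{Q}\Big]=\mathbb E\Big[\frac1Q\sum_{A\ne A'}q_Aq_{A'}\Big], \tag{8}$$

with $0/0=0$. We must show that two distinct clusters contribute at once.

*A measure on grafts.* For a finite connected graph $A$ with mark counts, let $w(A)$ be the probability that it occurs as a cluster. For a faint seeded $A$ and a graft $(T,e)$ on it, put

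$$\mu(A,T,e)=w(T\cup e\cup A)/t,$$

where $T$ is unmarked. The total mass of $\mu$ is $\mathbb EW\in[c_1\theta,\theta]$. Closing $e$ shows that

$$\frac{\mu(A,T,e)}{w(A)}=\frac{p}{(1-p)t}\,\mathbb P(\mathcal C=T,\ T\text{ unmarked}\mid A\text{ is a cluster}).$$

This conditional probability is a product over edges and marks. If $T\cap\mathcal I=\emptyset$, conditioning on $\mathcal G$ instead only removes factors from the product. Hence, whenever $A$ is a cluster,

$$q_A\ge\sum_{(T,e)}\frac{\mu(A,T,e)}{w(A)}\,\mathbf 1\{T\cap\mathcal I=\emptyset\}. \tag{9}$$

We need three further bounds:

$$\mu(x\in T\cup A)\le C\theta\langle x\rangle^{4-d},\qquad\mu(x\in A)\le\kappa\theta,\qquad\int|T|\,d\mu\le C\theta r^4. \tag{10}$$

The first quantity is at most $\mathbb P(x\in\mathcal C,\,0\in\mathcal I)$, which is at most $\theta\,(G*G)(x)$ by BK. For the second, note that

$$\sum_{(T,e)}\mu(A,T,e)=w(A)\,\mathbb E[q_A\mid A\text{ is a cluster}]\le\kappa w(A),$$

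and that $w$ sums to $\theta$ over seeded $A\ni x$. For the third, close $e$. Given an unmarked $\mathcal C$, the expected number of edges from it to $\mathcal I$ is at most $2d\theta|\mathcal C|$. So the integral is at most $(C\theta/t)\,\mathbb E[|\mathcal C|^2e^{-h|\mathcal C|}]$, and (1) applies.

*Two grafts rarely collide.* Call $(A,T,e)$ and $(A',T',e')$ *compatible* if $T\cup A$ shares no site with $A'$, and $T'\cup A'$ shares none with $A$. By (10), the incompatible pairs have $\mu\otimes\mu$-mass at most

$$C\theta^2\sum_x\langle x\rangle^{4-d}\min\{\langle x\rangle^{4-d},r^{4-d}\}\le C\theta^2r^{8-d}.$$

For a compatible pair, $A$ and $A'$ both occur as clusters with probability at least $w(A)w(A')$, since a shared closed boundary edge is counted only once. Condition on this event. The rest of the configuration is the same model on the complement of $A\cup A'$.

By the remark after (6), $Q-q_A-q_{A'}$ has conditional mean at most $\theta$. Each site of $T\cup T'$ lies in $\mathcal I$ with conditional probability at most $\theta$. So with conditional probability at least $\frac12-\theta|T|-\theta|T'|$, we have both $Q\le2\kappa+2\theta$ and $(T\cup T')\cap\mathcal I=\emptyset$.

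Inserting (9) into (8),

$$\begin{aligned}\theta\mathcal L_{\rm data}&\ge\frac1{2\kappa+2\theta}\int_{\rm compatible}\Big(\frac12-\theta|T|-\theta|T'|\Big)\,d(\mu\otimes\mu)\\&\ge\frac{\theta^2}{2\kappa+2\theta}\Big(\frac{c_1^2}2-Cr^{8-d}-C\theta r^4\Big).\end{aligned}$$

Since $\theta r^4\le r^{8-d}$, the last bracket is bounded below once $r_0$ is large. Thus $\mathcal L_{\rm data}\ge c\theta r^{d-4}$.

*Remaining ranges.* We always have $\mathcal L_{\rm data}\ge\mathcal L_{\rm oracle}\ge c\mathcal D^{-1/2}\ge cS^{-1/2}\ge c\theta$. This supplies the term $\mathcal D^{-1/2}$ and also covers $r<r_0$. If $r>r_*$, then $1\le\mathcal D<\mathcal D_*\le S$, and monotonicity gives $\mathcal L_{\rm data}(\mathcal D)\ge\mathcal L_{\rm data}(\mathcal D_*)\ge c$. This completes the proof of Theorem 3. ∎

## Appendix D. Model Scaling

### D.1 Lower Bounds

The next lemma is a Poisson version of the Occam bound (Blumer et al., 1987; Barron & Cover, 1991). It holds in both settings.

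**Lemma 7.** *For $\lambda,N,\mathcal D>0$,*

$$\mathcal L_{\rm data}(\mathcal D)\le(1+\lambda)\Big(\mathcal L_{\rm model}(N)+\frac{3N}{\lambda\mathcal D}\Big).$$

**Proof.** Take a model family, clipped to $[-1,1]$, and a choice rule $F^*$ of size at most $N$. Let $\mathcal R(F)=h\sum_{x\in\Lambda\cap\mathcal I}(F(x)-f(x))^2/4$. Let $\widehat{\mathcal R}(F)$ be the sum of $(F(x)-f(x))^2/4$ over the training examples in $\Lambda$.

The Poisson exponential formula, the bound $1-e^{-\lambda v}\ge(1-e^{-\lambda})v$ on $[0,1]$, and Kraft's inequality give

$$\mathbb E\sum_F2^{-|F|}\exp\big((1-e^{-\lambda})\mathcal R(F)-\lambda\widehat{\mathcal R}(F)\big)\le1.$$

Let $\hat F$ minimize $\lambda\widehat{\mathcal R}(F)+|F|\ln2$. By Jensen's inequality and minimality,

$$(1-e^{-\lambda})\,\mathbb E\mathcal R(\hat F)\le\lambda\,\mathbb E\mathcal R(F^*)+\mathbb E|F^*|\ln2.$$

Since $\hat F$ depends only on $\mathcal T$, translation invariance gives $\mathbb E\mathcal R(\hat F)\ge h\theta|\Lambda|\mathcal L_{\rm data}/4$. Finish with $\lambda/(1-e^{-\lambda})\le1+\lambda$ and $4\ln2<3$. ∎

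For part 1 of Theorem 2, we may assume $v=N/\mathcal D_*\le1$. Apply Lemma 7 and the plateau bound with $\mathcal D=v^{4/5}\mathcal D_*$ and $\lambda=v^{1/10}$.

For the lower bound in part 2, take $\lambda=1$ and $\mathcal D=KN^2\le S$. Then

$$\mathcal L_{\rm model}(N)\ge\frac{c}{\sqrt K\,N}-\frac3{KN},$$

which suffices for a large constant $K$.

### D.2 Upper Bounds

For $1\le s\le S$, let $\mathcal I_s$ be the union of the data clusters with at least $s$ sites. Put $n_s=gs^{-1/2}$. The next lemma is a seeded counterpart of the hitting estimate for balls of Asselah et al. (2025). We derive it from Lemma 5.

**Lemma 8.** *A cube of side $\ell$ meets $\mathcal I_s$ with probability at most $C(\theta\ell^{d-4}+n_s\ell^d)$.*

**Proof.** Let $k\ge0$ be maximal with $2^k\le\min\{\ell,S^{1/4}\}$. Let $\Pi_0=\mathbb Z^d$, and let $\Pi_1,\dots,\Pi_k$ be independent probe processes, with $\Pi_j$ of rate $16^{-j}$.

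Start from a site of $\mathcal I_s$ in the cube. At step $j$, move to a point of $\Pi_j$ in the same cluster within distance $2^{(j+k)/2}$, if there is one. The total displacement is at most $C\ell$. So within distance $C\ell$ of the cube, some site of $\mathcal I_s$ either belongs to $\Pi_k$, or belongs to some $\Pi_{j-1}$ and cannot make step $j$.

By Lemma 5, a given site has this property with probability at most

$$\theta16^{-k}+\sum_{j=1}^k16^{1-j}\Big(C\theta e^{-c2^{(k-j)/4}}+g\,\mathbb E\big[|\mathcal C|e^{-16^{-j}|\mathcal C|};\,|\mathcal C|\ge s\big]\Big).$$

The last term covers clusters with no point of $\Pi_j$. Since $\sum_j16^{-j}ne^{-16^{-j}n}\le C$ for all $n$, the total is at most $C(\theta16^{-k}+n_s)$. Finally, $16^{-k}\le16(\ell^{-4}+1/S)$ and $\theta/S\le Cn_s$. Sum over the $C\ell^d$ sites. ∎

Start with a large dyadic cube $\Lambda$. Split a cube into its $2^d$ children whenever it meets two distinct clusters of $\mathcal I_s$. This process terminates, since single sites are never split. Give each leaf the label of the cluster of $\mathcal I_s$ that meets it, or $+1$ if there is none.

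This tree is exact on $\mathcal I_s\cap\Lambda$. Its loss is zero if $s=1$. In general, (1) bounds the loss by $Cg\sqrt s/\theta\le C\sqrt{s/S}$.

One bit per node and one label per leaf give a prefix-free code. By BK, a cube meets two clusters of $\mathcal I_s$ with probability at most the square of the bound in Lemma 8. Because $d>8$, the expected number of splits per site is at most

$$C\sum_{\ell\text{ dyadic}}\min\big\{\ell^{-d},\ \theta^2\ell^{d-8}+n_s^2\ell^d\big\}\le C(r_*^{-d}+n_s).$$

Multiplying by $S/\theta$, the model has size at most $C_1(\mathcal D_*+\sqrt{S/s})$ for large $\Lambda$.

Taking $s=1$ proves part 3. For part 2, take $s=\max\{1,4C_1^2S/N^2\}$ when $N\ge2C_1\max\{\mathcal D_*,1\}$. When $N<2C_1$, use $\mathcal L_{\rm model}\le1$. This completes the proof of Theorem 2. ∎

## Appendix E. Planar Scaling

### E.1 Scales

Let $V(n)=n^2\pi_1(n)$, and let $R$ be the least power of two with $V(R)\ge S$. Then $gV(R)\asymp1$. In this appendix, $r$ is any power of two with $r\le R$. Define

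$$\mathcal D_r=\frac{V(R)}{V(r)},\qquad\varepsilon_r=\frac{\pi_4(r,R)}{\pi_1(r,R)},\qquad N_r=\mathcal D_r\varepsilon_r\asymp(R/r)^2\pi_4(r,R).$$

By (T2), these are powers of $R/r$ with exponents $91/48$, $-55/48$ and $36/48$, up to $o(1)$.

Independence in disjoint boxes and (T1) give

$$\mathbb P(x\text{ and }y\text{ have open arms to distance }n)\le C\pi_1(n)\,\pi_1(\min\{|x-y|,n\}). \tag{11}$$

In particular, $\mathbb P(x\leftrightarrow y)\le C\pi_1(|x-y|)^2$. By (T1) and (T2), $\sum_{|x|\le n}\pi_1(|x|)^k\le Cn^2\pi_1(n)^k$ for $k=1,2$.

Let $\mathcal A$ be the event that $B_{2R}\setminus B_R$ contains an open circuit around $B_R$ that is joined within $B_{2R}$ to a seed in $B_R$. The number of seeded sites of $B_R$ joined to $\partial B_{2R}$ has mean $\asymp1$ and, by (11), bounded second moment. So RSW and Harris give $\mathbb P(\mathcal A)\ge c$.

Adding an open arm from 0 to $\partial B_{2R}$ shows that $\theta\ge c\pi_1(R)$. Conversely, $\theta\le\pi_1(R)+CgR^2\pi_1(R)^2$. Hence $\theta\asymp\pi_1(R)$ and $S/\theta\asymp R^2$.

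### E.2 Upper Bound

**Lemma 9.** $\ \mathcal L_{\rm model}(CN_r)\le C\varepsilon_r$.

**Proof.** Call a data cluster *large* if its diameter is at least $2r$. Call a square *contested* if two large clusters meet it.

Suppose a square of side $\ell\in[r,R]$ containing 0 is contested. Let $x$ be the seed closest to 0 in the two clusters. Both clusters reach distance $|x|$, and one of three cases holds.

1. $|x|\le4\ell$, and $x$ has an open arm to distance $r$. This has probability at most $Cg\ell^2\pi_1(r)$.
2. $4\ell<|x|\le4R$. Then four alternating arms cross $B_{|x|/2}\setminus B_\ell$, and $x$ has an open arm to distance $|x|/4$. These events are independent.
3. $|x|>4R$. Then four alternating arms cross $B_{4R}\setminus B_\ell$.

Since $91/48>5/4$, cases 2 and 3 together have probability at most

$$C\sum_{\ell\le n\le R,\ n\text{ dyadic}}\pi_4(\ell,n)\frac{V(n)}{V(R)}\le C\pi_4(\ell,R).$$

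Build a dyadic tree by splitting the contested squares of side greater than $r$. A leaf that meets exactly one large cluster gets its label, and the other leaves get $+1$. The expected number of splits per site is at most

$$CR^{-2}+C\sum_{r\le\ell\le R,\ \ell\text{ dyadic}}\big(\ell^{-2}\pi_4(\ell,R)+g\pi_1(r)\big).$$

Multiplying by $S/\theta\asymp R^2$ gives size at most $CN_r+C\log(2R/r)/\pi_1(r,R)\le CN_r$.

An error at 0 requires either that $\mathcal C$ is a data cluster that is not large, or that it is large and the side-$r$ square containing 0 is contested. The first event has probability at most

$$g\sum_{|x|\le2r}\mathbb P(0\leftrightarrow x)\le CgV(r)\pi_1(r).$$

In the second, 0 has an open arm to distance $r$. This arm is independent of the events in cases 2 and 3 with $\ell=r$, which therefore contribute $C\pi_1(r)\pi_4(r,R)$. By (11), case 1 contributes $CgV(r)\pi_1(r)$. Finally, $gV(r)\le C\pi_4(r,R)$ by (T2). Dividing by $\theta$ gives loss at most $C\varepsilon_r$. ∎

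### E.3 Lower Bound

**Lemma 10.** *There are constants $r_0,K_0$ such that $\mathcal L_{\rm data}(\mathcal D)\ge c\varepsilon_r$ whenever $r_0\le r\le R/K_0$ and $\mathcal D\le c\mathcal D_r$.*

**Proof.** Take two configurations $\omega_1,\omega_2$ that agree outside $B_r$ and are independent inside it. Give them the same marks, signs and priorities. Let $\mathcal E$ be the event that there are seeds $z_1,z_2$ outside $B_R$ such that

- $0\leftrightarrow z_i$ in $\omega_i$, for $i=1,2$;
- $z_1\not\leftrightarrow z_2$ in both configurations.

Put $\Pi=\pi_1(r)^2\pi_4(r,R)$.

*Step 1: $\mathbb P(\mathcal E)\ge c\Pi$.* Start with four well-separated arms across $B_R\setminus B_{4r}$. Require the open arms to land near the midpoints of the left and right sides, and the closed arms near those of the top and bottom. Add the following events.

- Outside $B_R$, prolong the open arms horizontally to meet the circuits of translates of $\mathcal A$ centered at $(\pm5R,0)$. These supply $z_1$ on the left and $z_2$ on the right.
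- Prolong the closed arms vertically to $\partial B_{9R}$, and add a closed circuit in $B_{9R}\setminus B_{8R}$.
- In $\omega_1$, join the left open arm to an open circuit in $B_{r/2}\setminus B_{r/4}$, and add an open arm from 0 to $\partial B_{r/2}$. Join the two closed arms along a corridor that is vertical outside $B_r$ and passes to the right of $B_{r/2}$ inside $B_r$.
- In $\omega_2$, do the same with left and right exchanged.

An open corridor for one copy crosses a closed corridor for the other only inside $B_r$, where the copies use different variables. So the added increasing and decreasing events depend on disjoint sets of variables. By (T3) and Harris, the whole construction has probability at least $c\Pi$.

In each copy, the closed top-to-bottom crossing of $B_{9R}$ and the closed circuit separate $z_1$ from $z_2$. Thus $\mathcal E$ holds.

*Step 2: three unlikely events.* On $\mathcal E$, let $O_i$ be the cluster of $z_i$ in the common configuration outside $B_r$. These clusters are distinct and both meet $B_{r+1}$. So $\mathcal E$ implies four alternating arms across $B_R\setminus B_r$, and an open arm from 0 to $\partial B_r$ in each copy.

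For a constant $K$, consider the following events.

(i) A third open cluster of the common configuration crosses $B_{Kr}\setminus B_r$. This annulus then has four alternating arms and a disjoint open arm. By Reimer's inequality, the intersection with $\mathcal E$ has probability at most $C\pi_1(r,Kr)\Pi$.

(ii) In either copy, a marked site of $B_{Kr}$ has an open arm to distance $r/2$. Use (11) in that copy, the inner arm in the other copy, and four arms outside $B_{2Kr}$. The intersection with $\mathcal E$ has probability at most $C_K(g+h)V(r)\Pi$.

(iii) In either copy, a seed and a probe are joined inside $B_{2r}$ in a cluster not containing 0. Use BK in that copy, the inner arm in the other copy, and four arms outside $B_{2r}$. The intersection with $\mathcal E$ has probability at most $CghV(r)^2\Pi$.

Choose $K$ large. Then make $gV(r)$ and $hV(r)$ small, through the constants in the statement. With probability at least $c\Pi$, $\mathcal E$ holds and (i)–(iii) all fail.

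*Step 3: the training sets agree.* Work on this event. Clusters that avoid $B_{r+1}$ are the same in both copies.

Consider, in either copy, a cluster that meets $B_{r+1}$ and contains both a seed and a probe. Suppose it has a mark in $B_{Kr}$. Since (ii) fails, its diameter is less than $r$. It then lies in $B_{2r}$ and is not the cluster of 0, so (iii) holds, a contradiction.

All its marks therefore lie outside $B_{Kr}$. Since (i) fails, they lie in $O_1\cup O_2$. Since $z_1\not\leftrightarrow z_2$, they are exactly the marks of one $O_i$. In the same way, the cluster of $z_i$ has exactly the marks of $O_i$ in both copies, because its diameter exceeds $r$.

The two training sets are thus identical. The test labels come from the disjoint seed sets of $O_1$ and $O_2$, so they are opposite with conditional probability $1/2$.

*Step 4: the loss.* Let $\Delta_i$ be a learner's squared error at 0 in copy $i$, set to zero if $0\notin\mathcal I$ there. Let $I_i$ indicate an open arm from 0 to $\partial B_r$ in $\omega_i$. By Step 3, $\Delta_1I_2+\Delta_2I_1\ge2$ with probability at least $c\Pi$.

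Now $I_2$ is independent of $\Delta_1$, and $I_1$ of $\Delta_2$. Hence $\pi_1(r)\,\theta\,\mathcal L_{\rm data}\ge c\Pi$, which is the claim. ∎

### E.4 Proof of Theorem 4

Each of $\mathcal D_r$, $N_r$ and $\varepsilon_r$ changes by a bounded factor when $r$ doubles.

Given $1\le\mathcal D\le cS$, take the largest $r$ allowed by Lemma 10. Then $\mathcal D_r\asymp\mathcal D$. Lemmas 7, 9 and 10 give

$$c\varepsilon_r\le\mathcal L_{\rm data}(\mathcal D)\le C\varepsilon_r+CN_r/\mathcal D\le C\varepsilon_r .$$

For model size, apply Lemma 7 with $\lambda=1$ and $\mathcal D=c\mathcal D_r$. Together with Lemma 10, it gives

$$\mathcal L_{\rm model}(c'N_r)\ge c'\varepsilon_r\qquad(r_0\le r\le R/K_0)$$

for a small constant $c'$. Lemma 9 is the matching upper bound. Since $N_{r_0}=S^{36/91+o(1)}$ and $36/91>1/3$, these bounds and monotonicity cover $1\le N\le cS^{1/3}$.

Finally, $\varepsilon_r=\mathcal D_r^{-55/91+o(1)}=N_r^{-55/36+o(1)}$. ∎
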